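\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\Ch}{\mathit{Ch}}
\newcommand{\ind}{\mathit{ind}}
\newcommand{\nul}{\text{\o}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{Stable matching: the limits of the\\ integer programming approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A totally unimodular demand type guarantees a stable many-to-one matching (Huang, 2023a). We ask whether this theorem covers substitutable preferences once each firm may be replaced by arbitrarily many divisions with auxiliary workers of its own. It does not, even approximately. We construct a market with $n$ workers, a unit-demand firm, and a substitutable firm that obeys the law of aggregate demand. If the first firm is reproduced exactly and the new market has a totally unimodular demand type, then for some preferences of workers it has a stable matching that misassigns $\Omega(n)$ workers. If the second firm always receives an individually rational set, it sometimes receives at most two workers out of $\Omega(n)$ that it wants to hire. These bounds are tight, the first up to a constant factor, and they also hold for normal firm-worker hypergraphs. Once subdeterminants $\pm2$ are allowed, every preference can be reproduced exactly alongside unit-demand firms.
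\end{abstract}

\section{Introduction}

Two conditions of very different kinds guarantee a stable matching between firms and workers. The classical one is substitutability (see Roth and Sotomayor, 1990). The other, due to Huang (2023a), is total unimodularity of the firms' demand type, the set of vectors by which their choices change when more workers become available. With quasi-linear utilities and transfers, gross substitutability is a special case of unimodularity (Baldwin and Klemperer, 2019). Without transfers, Huang shows that the inclusion fails, using the substitutable preferences
\begin{equation}\label{intro}
f_1:\ \{w_1,w_2\}\succ\{w_1\}\succ\{w_2\}\succ\emptyset,
\qquad
f_2:\ \{w_1\}\succ\{w_2\}\succ\emptyset .
\end{equation}
Their demand type contains $(1,1)$ and $(1,-1)$, and so has a subdeterminant $-2$.

This failure is easy to repair. Split $f_1$ into two divisions, one wanting only $w_1$ and the other only $w_2$. The stable matchings are unchanged, and the vector $(1,1)$ disappears (Huang, 2022a, Section 3.4). The same device turns a college with responsive preferences into a collection of seats. One can also give the divisions auxiliary workers, whom we call staff, and let them coordinate by competing for the staff. The resulting constructions are powerful: finding a stable matching under total unimodularity is PPAD-complete (Cs\'aji, 2026). It is therefore natural to hope that Huang's theorem, applied after a suitable decomposition of each firm, contains the classical theorem. One might at least expect this under the law of aggregate demand, where a new applicant displaces at most one employee.

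This paper shows that the hope fails by the largest possible margin. We construct a substitutable firm $f$ on $n$ workers that obeys the law of aggregate demand, and let it face one unit-demand rival. Each firm may be decomposed into any number of divisions, with any number of staff of its own and with arbitrary complementarities. We require that the rival be reproduced exactly and that the new market have a totally unimodular demand type. Theorem \ref{main} shows that, at some pool of applicants, some stable matching then differs from the choice of $f$ in $\Omega(n)$ workers.

The theorem has a second, exact, form. Our firm is willing to employ any two workers, so a decomposition into two seats never gives it a set that it would cut down. No other totally unimodular decomposition with this property has a better guarantee. Each of them can hire at most two workers from some pool of $\Omega(n)$ workers, all of whom $f$ wants. Both conclusions persist if total unimodularity is replaced by normality of the firm-worker hypergraph, which includes the later balancedness condition of Huang (2022b).

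The obstacle is total unimodularity and not our notion of decomposition. Theorem \ref{two} reproduces an arbitrary preference exactly, alongside unit-demand rivals, using a totally unimodular demand type and one further vector. All its subdeterminants are $0$, $\pm1$, or $\pm2$. Thus the bound $1$ on subdeterminants does not suffice to approximate substitutable firms, whereas the bound $2$ suffices to represent every firm.

We prove the lower bound with Huang's own device of divisible workers. We offer a decomposition a small fraction of every worker and take a stable schedule. Total unimodularity forces many roundings of this schedule to be stable. The presence of the rival forces these to include all roundings along some hierarchy of groups of workers. We then build a firm whose constraints no hierarchy can respect.

\subsection{Related literature}

The closest results concern valuations. Hatfield and Milgrom (2005) asked whether every gross-substitute valuation can be built from jobs and endowed workers. Ostrovsky and Paes Leme (2015) showed that some matroid rank functions cannot, and Husi\'c et al.\ (2022) refuted a broader conjecture of the same kind. Dobzinski et al.\ (2021) study approximation between classes of valuations. In these papers the building blocks are substitutable and are combined by maximizing a sum. Our divisions may have complementarities and are combined through stability, so the internal market has no objective function and its stable matchings need not form a lattice. We know of no earlier lower bound, exact or approximate, for totally unimodular decompositions.

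Existence through integrality goes back to Scarf (1967); see Boros and Gurvich (1996), Aharoni and Fleiner (2003), and Bir\'o et al.\ (2025) for perfect graphs and normal hypergraphs. Huang (2023a) rounds a stable matching of the continuum market of Che et al.\ (2019). Huang (2023b) uses Scarf's lemma with the tie-breaking of Kominers (2010) instead. Lemmata \ref{integral} and \ref{schedule} below adapt these arguments. The hardness theorem of Cs\'aji (2026) rules out an efficient reduction from totally unimodular markets to deferred acceptance, unless PPAD is tractable. Our theorem concerns the opposite direction, needs no complexity assumption, and places no limit on size.

Several ingredients come from elsewhere. Rounding along a hierarchy is familiar from Budish et al.\ (2013). The non-crossing step in Lemma \ref{hierarchy} is akin to the structure of 2-level matroids in Grande and Sanyal (2017). B\'erczi et al.\ (2021) approximate gammoids by partition matroids, and Lemma \ref{sampling}, a perturbation of systematic sampling (Madow, 1949), plays a similar role for us. Leichter et al.\ (2022) and Abdolazimi et al.\ (2023) show that complete binary matroids resist approximation by partition matroids. Those matroids have logarithmic rank. To obtain a linear gap we use a variant of the expander-based matroids of Balcan and Harvey (2018). Finally, the use of indifference to encode a guess in Theorem \ref{two} follows the hardness proofs for stable marriage with ties (Manlove et al., 2002).

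Section \ref{model} defines decompositions and states the lower bound. Section \ref{method} describes the method and gives an example with six workers. Section \ref{sec-two} treats subdeterminants $\pm2$. The proofs are in the Appendix.

\section{Model}\label{model}

\subsection{Preliminaries}

Let $W$ be a set of $n$ workers. Each firm $f$ has a strict preference $\succ_f$ over sets of workers, and $\Ch_f(X)$ is its favorite subset of $X$. Each worker has a strict preference over the firms and the option $\nul$ of unemployment. A matching $\mu$ assigns each worker to a firm or to $\nul$. It is \textbf{individually rational} if no worker prefers $\nul$ to her assignment and $\Ch_f(\mu(f))=\mu(f)$ for every $f$. A firm $f$ and a set $S$ \textbf{block} $\mu$ if $S\succ_f\mu(f)$ and every member of $S$ weakly prefers $f$ to her assignment. An individually rational matching that is not blocked is \textbf{stable}. When we write down a preference, unlisted options are unacceptable.

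Firm $f$ is \textbf{substitutable} if $\Ch_f(X)\cap Y\subseteq \Ch_f(Y)$ whenever $Y\subseteq X$. It obeys the \textbf{law of aggregate demand} if $|\Ch_f(Y)|\le|\Ch_f(X)|$ whenever $Y\subseteq X$. It has \textbf{unit demand} if its acceptable sets are singletons.

Write $\ind(S)$ for the indicator vector of $S$, and $y(S)$ for $\sum_{w\in S}y_w$. The \textbf{demand type} of a collection of firms consists of the nonzero vectors $\ind(\Ch_f(X))-\ind(\Ch_f(Y))$, where $f$ is one of the firms and $Y\subset X$. It is \textbf{totally unimodular} if the matrix with these columns has all its subdeterminants in $\{0,\pm1\}$.

A \textbf{coalition} is a pair $(f,S)$ with $S=\Ch_f(S)\neq\emptyset$. Its members are $f$ and the workers in $S$. Given a collection $\cC$ of coalitions and $z\in\mathbb{R}^{\cC}_+$, the \textbf{load} of an agent is the sum of $z_\kappa$ over the coalitions $\kappa$ containing that agent. Let
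\[
P(\cC)=\{z\in\mathbb{R}^{\cC}_+:\text{ every agent has load at most }1\}.
\]
The integral points of $P(\cC)$ are matchings. The collection of all coalitions is the \textbf{firm-worker hypergraph}. It is \textbf{normal} if its polytope has integral vertices. Balanced hypergraphs are normal (Lov\'asz, 1972).

\subsection{Decompositions}

\begin{definition}
A \textbf{decomposition} $\Delta$ consists of a finite set of \textbf{divisions} and a finite set $K$ of \textbf{staff}, disjoint from $W$. Each division has a strict preference over subsets of $W\cup K$. Each member of $W\cup K$ has a strict preference over the divisions and $\nul$.

For a \textbf{pool} $X\subseteq W$, let $\Delta[X]$ be the market whose firms are the divisions and whose workers are $X\cup K$. A set $C\subseteq X$ is an \textbf{outcome at $X$} if it is the set of members of $W$ employed in some stable matching of $\Delta[X]$. The decomposition is \textbf{exact} for a firm $f$ if, for every pool $X$, the set of outcomes at $X$ is $\{\Ch_f(X)\}$.
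\end{definition}

To decompose a market, we choose a decomposition for each firm, with no division or staff member shared between firms. These choices do not depend on how the workers rank the firms. Each worker then replaces every firm in her list by those of its divisions that she accepts, in the order specified by the decomposition. A firm left intact is an exact decomposition of itself.

Exact decompositions preserve stability. Given a matching, let $X_f$ be the set of workers who weakly prefer $f$ to their assignment. An assignment that is acceptable to the workers is stable in the original market if and only if every $f$ employs $\Ch_f(X_f)$. It is stable in the decomposed market if and only if, for every $f$, its restriction to the divisions of $f$ is stable at the pool $X_f$. So exact decompositions with a totally unimodular demand type would derive the existence of a stable matching from Huang's theorem.

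Throughout, the \textbf{rival} $g$ is a unit-demand firm that finds every worker acceptable.

\begin{definition}
A decomposition $\Delta$ is \textbf{admissible} if there is an exact decomposition $\Delta_g$ of the rival, with separate divisions and staff, such that the divisions of $\Delta$ and $\Delta_g$ together have a totally unimodular demand type or a normal firm-worker hypergraph.
\end{definition}

\subsection{Impossibility theorem}

\begin{theorem}\label{main}
There is $\varepsilon>0$ with the following property. For every sufficiently large $n$, there is a substitutable firm $f$ on $n$ workers that obeys the law of aggregate demand and satisfies $\Ch_f(X)=X$ whenever $|X|\le2$, such that the following statements hold for every admissible decomposition.
\begin{description}
\item[(i)] There are a pool $X$ and an outcome $C$ at $X$ with $|C\,\triangle\,\Ch_f(X)|\ge\varepsilon n$.
\item[(ii)] If every outcome $C$ satisfies $\Ch_f(C)=C$, then there is a pool $X$ with $\Ch_f(X)=X$ and $|X|\ge\varepsilon n$ at which some outcome has at most two workers.
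\end{description}
\end{theorem}

These errors occur in the market with firms $f$ and $g$. Let the workers in $X$ accept only $f$, and let the others accept no firm. The original market has a unique stable matching, in which $f$ employs $\Ch_f(X)$. The decomposed market has a stable matching in which the divisions of $f$ employ $C$ instead.

Part (i) is tight up to the constant $\varepsilon$, which is very small in our proof. The number two in part (ii) is exact. Consider two unit-demand divisions with a common ranking of all workers. They hire the best two members of any pool with at least two members, and $f$ keeps both. With the intact rival, their demand type consists of unit vectors and differences of unit vectors, so it is totally unimodular.

\section{Method}\label{method}

\subsection{Divisible workers}

Call a collection $\cC$ of coalitions \textbf{coherent} if $\Ch_d(S\cup S')=S$ whenever $(d,S),(d,S')\in\cC$ and $S\succ_d S'$. We use total unimodularity and normality only through the next lemma.

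\begin{lemma}\label{integral}
If the firms have a totally unimodular demand type or a normal firm-worker hypergraph, then $P(\cC)$ has integral vertices for every coherent $\cC$.
\end{lemma}

We now offer a decomposition a fraction $x_w$ of each worker $w$. For $z\in P(\cC)$, let $\pi(z)\in[0,1]^W$ be the vector of loads of the members of $W$. We identify subsets of $W$ with their indicator vectors.

\begin{lemma}\label{schedule}
Let $\Delta$ be a decomposition and $x\in[0,1]^W$. There are a coherent collection $\cC$ of its coalitions, none containing a worker with $x_w=0$, and a point $z\in P(\cC)$ with $h:=\pi(z)\le x$, for which the following holds. Let
\[
U=\{w\in W: h_w<x_w\},
\]
and let $\Phi$ be the face of $P(\cC)$ on which every division and staff member that has load $1$ under $z$ has load $1$. Then every integral point $\zeta\in\Phi$ is a stable matching of $\Delta[\pi(\zeta)\cup U]$.
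\end{lemma}

The workers in $U$ are partly unemployed in the schedule $z$. Each of them belongs to the pool in full, however small her supply was. This is how a tiny supply can produce a large pool with few hires.

\subsection{Hierarchies}

A \textbf{hierarchy} $\cH$ is a family of subsets of $W$ that contains all singletons and in which any two sets are nested or disjoint. A set $C\subseteq W$ is an \textbf{$\cH$-rounding} of $h\in[0,1]^W$ if
\[
\lfloor h(S)\rfloor\le|C\cap S|\le\lceil h(S)\rceil\qquad\text{for all }S\in\cH .
\]
The following lemma is the main step. It replaces a decomposition of arbitrary size by a hierarchy on $W$.

\begin{lemma}\label{hierarchy}
Let $\Delta$ be admissible, and let $x$, $h$, and $U$ be as in Lemma \ref{schedule}. There are a polytope $Q$ with 0-1 vertices that contains $h$, and a hierarchy $\cH$, such that:
\begin{description}
\item[(a)] every vertex $C$ of $Q$ is an outcome at $C\cup U$;
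\item[(b)] adjacent vertices of $Q$ differ by adding, removing, or exchanging one worker;
\item[(c)] every $\cH$-rounding of $h$ is a vertex of $Q$.
\end{description}
\end{lemma}

One way to round $h$ is to lay out the workers on a line, as intervals of lengths $h_w$, and to select those hit by the points $\theta,1+\theta,2+\theta,\dots$ The next lemma says that the points can be moved separately, subject to only a few restrictions.

\begin{lemma}\label{sampling}
Let $\cH$ be a hierarchy, $h\in[0,1]^W$, $m=h(W)>0$, and $N=\lceil m\rceil$. There are
\begin{itemize}
\item a partition of $[0,m)$ into half-open intervals $I_w$ of length $h_w$, for $w\in W$,
\item a simple graph on $\{0,\dots,N-1\}$ with at most $2N$ edges, and
\item a \textbf{cut point} $p_{ik}\in[0,1)$ for each edge $ik$,
\end{itemize}
with the following property. Suppose that $\theta_0,\dots,\theta_{N-1}\in[0,1)$ and that, for every edge $ik$, the numbers $\theta_i$ and $\theta_k$ are both below $p_{ik}$ or both at least $p_{ik}$. Then the workers whose intervals contain one of the points $i+\theta_i$ form an $\cH$-rounding of $h$.
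\end{lemma}

\subsection{Illustrative example}

Our firms come from matroids. Given a matroid on $W=\{w_1,\dots,w_n\}$, let $f$ rank the independent sets by total weight, where $w_i$ weighs $2^{-i}$, and let dependent sets be unacceptable. Then $f$ chooses $w_i$ from $X$ exactly when $w_i$ is not spanned by the members of $X$ with smaller indices. Hence $f$ is substitutable. Moreover, $\Ch_f(X)$ is a maximal independent subset of $X$, so $f$ obeys the law of aggregate demand, and $\Ch_f(X)=X$ if and only if $X$ is independent.

The standard example of a matroid that is not a gammoid already rules out an exact admissible decomposition.

\begin{example}
Let the workers be the six edges of the complete graph on four nodes, and let the independent sets be the forests. Suppose that an admissible decomposition is exact for this firm. Apply Lemma \ref{hierarchy} with $x_w=1/2$ for all $w$.

Suppose first that $U=\emptyset$, so $h=x$. Go through $\cH\cup\{W\}$ from smaller sets to larger ones, pairing up unpaired workers within each set until at most one is left. This gives three pairs, and each set of $\cH$ consists of whole pairs and at most one other worker. Any selection of one worker from each pair is therefore a rounding, and so an outcome. A pair lies in at most one triangle, so one of the four triangles contains no pair. That triangle is an outcome, although $f$ never chooses it.

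Now suppose that $e\in U$. Every vertex of $Q$ spans $e$, and since $h(W)<3$, some vertex has at most two workers. There are two cases.
\begin{itemize}
\item Some such vertex omits $e$. It then consists of the other two sides of a triangle $L$ through $e$. By (b), each adjacent vertex also has at least two sides of $L$. Hence $y(L)\ge2$ on $Q$, whereas $h(L)\le3/2$.
\item Every such vertex contains $e$. Fix one. By (b), every vertex adjacent to it also contains $e$. Hence $y_e=1$ on $Q$, whereas $h_e<1/2$.
\end{itemize}
\end{example}

\subsection{A firm with many forbidden triples}

For Theorem \ref{main} we need a matroid whose dependent triples cannot be avoided, even though every large set has linear rank.

\begin{lemma}\label{matroid}
There is $\alpha\in(0,1/300)$ such that, for every sufficiently large $n$ and $r=\lfloor\alpha n\rfloor$, some matroid on $n$ workers has the following properties.
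\begin{description}
\item[(a)] Every set of at most two workers is independent.
\item[(b)] Every set of at least $3r$ workers has rank $r$.
\item[(c)] For any three disjoint sets of at least $n/30$ workers each, there is a dependent triple with one member in each set.
\end{description}
\end{lemma}

The proof of Theorem \ref{main} is now a dichotomy. We give every worker the same small supply. If $U$ is large, then some outcome is small although its pool has rank $r$. If $U$ is small, then $h$ is nearly uniform, and Lemma \ref{sampling} leaves enough freedom to steer the rounding onto dependent triples.

\section{Subdeterminants equal to two}\label{sec-two}

The situation changes completely when one vector is allowed to violate total unimodularity.

\begin{theorem}\label{two}
Every strict preference over subsets of $W$ has an exact decomposition with the following property. Its divisions, together with any unit-demand firms on $W$, have a demand type whose subdeterminants all lie in $\{0,\pm1,\pm2\}$. This demand type becomes totally unimodular when one division, whose only acceptable set is a pair of staff members, is deleted.
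\end{theorem}

Let $f$ be the given firm. The decomposition, whose size is exponential in $n$, guesses a pool and verifies the guess. Its staff consist of two members $s$ and $t$, a pair $A_w=\{a_w,a'_w\}$ for each $w\in W$, and three teams of monitors $M^j=\{m^j_X:X\subseteq W\}$, for $j=0,1,2$. There is a \textbf{selector} $\sigma_X$ for each $X\subseteq W$. There are also three divisions $d_w,e_w,q_w$ for each $w\in W$, and two divisions $\varphi_1,\varphi_2$. Their preferences are
\begin{equation}\label{divisions}
\begin{aligned}
\sigma_X&:\ M^0\cup M^1\cup M^2\cup\{s\}\succ\emptyset,
&\quad q_w&:\ M^0\cup\{w\}\succ\emptyset,\\
d_w&:\ A_w\succ M^1\cup M^2\succ\{w\}\succ M^1\succ\emptyset,
&\varphi_1&:\ \{s,t\}\succ\emptyset,\\
e_w&:\ A_w\succ M^1\succ\emptyset,
&\varphi_2&:\ \{s\}\succ\{t\}\succ\emptyset .
\end{aligned}
\end{equation}
The workers and the staff other than the monitors have the preferences
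\begin{align*}
w&:\ d_w\succ q_w, & a_w&:\ d_w\succ e_w, & a'_w&:\ e_w\succ d_w,\\
s&:\ \text{selectors}\succ\varphi_1\succ\varphi_2, & t&:\ \varphi_2\succ\varphi_1 .
\end{align*}
For each $X$, define
\begin{gather*}
L^0_X=\{q_w:w\notin X\},\qquad L^2_X=\{d_w:w\notin \Ch_f(X)\},\\
L^1_X=\{d_w:w\in W\}\cup\{e_w:w\in \Ch_f(X)\}.
\end{gather*}
Monitor $m^j_X$ has the preference
\[
L^j_X\ \succ\ \sigma_X\ \succ\ \text{the remaining divisions }d_w,e_w,q_w\ \succ\ \text{the other selectors}.
\]
The order within each block is arbitrary.

The divisions $\varphi_1,\varphi_2$ with $s,t$ form the unstable market of Che et al.\ (2019) with which Huang (2023a) opens. Stability therefore requires some selector to employ $s$, and the monitors then check that selector's guess.

After $\varphi_1$ is deleted, the decomposition is admissible, and the proof shows that $\Ch_f(X)$ remains one of the outcomes at every pool $X$. Thus ``some outcome'' cannot be replaced by ``every outcome'' in Theorem \ref{main}(i). An existence theorem, however, gives no control over which stable matching it supplies. This is why exactness concerns all stable matchings.

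\section{Appendix}

\subsection{Proofs of the lemmata}

\noindent\textit{Proof of Lemma \ref{integral}.}
In the normal case, $P(\cC)$ is a face of a polytope with integral vertices. Suppose that the demand type $\mathcal{D}$ is totally unimodular, and let $z$ be a vertex of $P(\cC)$. Add slack variables to the load constraints, and regard the slack of a firm $d$ as a variable $z_{d,\emptyset}$. The columns of the positive variables are linearly independent.

For each firm $d$, let $S_d$ be its worst set, possibly empty, with a positive variable. Eliminate $z_{d,S_d}$ by the equation $\sum_S z_{d,S}=1$. The workers' equations become
\[
\sum_d\ \sum_{S\ne S_d:\ z_{d,S}>0} z_{d,S}\bigl(\ind(S)-\ind(S_d)\bigr)+u=\mathbf{1}-\sum_d \ind(S_d),
\]
where $u$ is the vector of the workers' slacks. The columns of the remaining positive variables are still independent. Coherence gives $\Ch_d(S\cup S_d)=S$ and $\Ch_d(S_d)=S_d$, so $\ind(S)-\ind(S_d)\in\mathcal{D}$. These columns therefore belong to the totally unimodular matrix $[\mathcal{D},I]$. The right-hand side is integral, and hence so is $z$. \qed

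\bigskip
\noindent\textit{Proof of Lemma \ref{schedule}.}
We use Scarf's lemma in the following form (Scarf, 1967; see Bir\'o et al., 2025, Lemma 2.1). Suppose that each agent has a positive capacity and a strict order on the coalitions containing it. Then there is $z\ge0$, with loads not exceeding capacities, under which every coalition $\kappa$ is \emph{dominated} at one of its members $i$. This means that the load of $i$ equals its capacity, and that $i$ weakly prefers to $\kappa$ every coalition $\kappa'\ni i$ with $z_{\kappa'}>0$.

Discard the workers with $x_w=0$. Give the other workers capacity $x_w$, and give divisions and staff capacity $1$. Use the coalitions $(d,S)$ in which every member of $S$ accepts $d$. A division orders its coalitions by its own preference. A member of $W\cup K$ orders them by her preference over divisions, and breaks ties by the preference of the division. Let $z$ be given by Scarf's lemma, and let $\cC$ be its support.

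To see that $\cC$ is coherent, let $(d,S),(d,S')\in\cC$ with $S\succ_d S'$, and suppose that $T=\Ch_d(S\cup S')\ne S$. Then $(d,T)$ is one of the coalitions in use. Each of its members belongs to $(d,S)$ or to $(d,S')$, and strictly prefers $(d,T)$ to that coalition. So $(d,T)$ is not dominated, a contradiction.

Let $\zeta\in\Phi$ be integral, and put $C=\pi(\zeta)$. The matching $\zeta$ is individually rational. Suppose that $d$ and $S$ block it in $\Delta[C\cup U]$. Replacing $S$ by $\Ch_d(S)$, we may assume that $(d,S)$ is one of the coalitions in use. It is dominated at some member $i$.

If $i$ is a division or a staff member, then $i$ is matched in $\zeta$ by the definition of $\Phi$. If $i\in W$, then $h_i=x_i$, so $i\notin U$ and hence $i\in C$. In both cases $i$ belongs to a coalition of $\zeta$, which $i$ weakly prefers to $(d,S)$. But under our tie-breaking, every matched member of a blocking coalition strictly prefers it to its current coalition. This is a contradiction. \qed

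\bigskip
\noindent\textit{Proof of Lemma \ref{hierarchy}.}
Take $\cC$ and $\Phi$ from Lemma \ref{schedule}. By Lemma \ref{integral}, all faces of $P(\cC)$ have integral vertices.

(1) \emph{The polytope $Q$.} Let $z^*$ be a vertex of $\{\zeta\in\Phi:\pi(\zeta)=h\}$, and let $\Phi^*$ be the smallest face of $\Phi$ containing $z^*$. The map $\pi$ is injective on the affine hull of $\Phi^*$. Otherwise we could move from $z^*$ in two opposite directions within $\Phi^*$ without changing $\pi$. Hence $Q=\pi(\Phi^*)$ is affinely isomorphic to $\Phi^*$. It contains $h$, and (a) follows from Lemma \ref{schedule}.

Every facet of $\Phi^*$ is cut out by a condition that a variable be $0$ or a load be $1$. Consequently:
\begin{equation}\label{levels}
\begin{gathered}
\text{every facet of $Q$ is the zero set in $Q$ of an affine function}\\
\text{that takes only the values $0$ and $1$ on the vertices of $Q$.}
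\end{gathered}
\end{equation}

(2) \emph{The edges of $Q$.} Suppose that (b) fails. Then $\Phi^*$ has an edge $[\zeta,\zeta']$ and there are two workers $a,b\in W$ such that $\zeta'$ employs both and $\zeta$ employs neither.

Apply Lemma \ref{schedule} to the decomposition $\Delta_g$ of the rival, with supply $1/2$ of each of $a$ and $b$ and no supply of the other workers. Denote the resulting objects by $\cC_g$, $z_g$, $h_g$, $U_g$, and $\Phi_g$. The face $\Phi_g$ contains $z_g$ and has integral vertices. Since $\Delta_g$ is exact, each vertex employs at most one member of $W$, and exactly one if $U_g\ne\emptyset$. In the latter case $h_g(W)=1$, which forces $U_g=\emptyset$. Thus $U_g=\emptyset$, and $a$ and $b$ both have load $1/2$ under $z_g$. It follows that every vertex of $\Phi_g$ employs exactly one of $a$ and $b$.

The collection $\cC\cup\cC_g$ is coherent. Consider
\[
R=\{(\xi,\eta)\in[\zeta,\zeta']\times\Phi_g:\ a\text{ and }b\text{ both have total load }1\}.
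\]
The faces $[\zeta,\zeta']$ and $\Phi_g$ are obtained by setting some variables to $0$ and the loads of some agents other than $a,b$ to $1$. No agent other than $a,b$ appears in both $\cC$ and $\cC_g$. Hence $R$ is a face of $P(\cC\cup\cC_g)$. It contains $(\frac12(\zeta+\zeta'),z_g)$, so by Lemma \ref{integral} it contains an integral point $(\xi,\eta)$. But $\xi$ employs zero or two of $a,b$, and $\eta$ employs exactly one, so they cannot both have load $1$. This proves (b).

(3) \emph{The hierarchy.} Add a coordinate $y_0=-y(W)$, and regard $Q$ as a polytope in $\mathbb{R}^E$, where $E=W\cup\{0\}$. By (b), each edge of $Q$ is parallel to a difference of two unit vectors. Polytopes with this property are exactly the base polytopes of submodular functions, and they satisfy the following standard facts (see Fujishige, 2005, Sections 3 and 17).
\begin{itemize}
\item Every face is again a base polytope.
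\item If $y(S)$ is constant on a base polytope, then the polytope is the product of its projections on $S$ and on the complement of $S$.
\item There is a partition $E_1,\dots,E_\ell$ of $E$ such that $Q$ is a product of base polytopes $Q_i\subseteq\mathbb{R}^{E_i}$ of dimension $|E_i|-1$. The sum $y(E_i)$ is constant on $Q_i$, and each facet of $Q_i$ is the set of maximizers of $y(S)$ for some nonempty $S\subsetneq E_i$.
\end{itemize}
Choose one such \emph{facet set} $S$ for each facet.

For a facet set $S$, the range of $y(S)$ on $Q$ has length $1$. Indeed, $\max_Q y(S)-y(S)$ is proportional on $Q$ to the function in (\ref{levels}), so it takes a single nonzero value on the vertices. This value is $1$, because an edge leaving the facet changes $y(S)$ by exactly $1$.

Let $S,T\subseteq E_i$ be facet sets. We claim that one of $S\cap T$, $S\setminus T$, $T\setminus S$, and $E_i\setminus(S\cup T)$ is empty. Suppose not. The facet of $Q_i$ given by $S$ has dimension $|E_i|-2$, so its affine hull is defined by fixing $y(S)$ and $y(E_i\setminus S)$. Therefore neither $y(S\cap T)$ nor $y(T\setminus S)$ is constant on this facet. By integrality, each has a range of length at least $1$ there. The facet is the product of its projections on $S$ and $E_i\setminus S$, so the two sums vary independently. Then $y(T)$ has a range of length at least $2$, a contradiction.

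Choose a reference element in each $E_i$, using $0$ in the part that contains it. Replace each facet set containing the reference element by its complement in $E_i$. By the claim, any two of the resulting sets are nested or disjoint. Together with the singletons of $W$ and the parts $E_i$ not containing $0$, they form a hierarchy $\cH$ on $W$. Dropping the coordinate $y_0$ again, we obtain
\[
Q=\{y\in\mathbb{R}^W: l_S\le y(S)\le u_S\text{ for all }S\in\cH\},
\]
where the integers $l_S$ and $u_S$ are the minimum and maximum of $y(S)$ on $Q$. Since $h\in Q$, every $\cH$-rounding of $h$ satisfies these bounds. It is a 0-1 point of $Q\subseteq[0,1]^W$, and hence a vertex. This proves (c). \qed

\bigskip
\noindent\textit{Proof of Lemma \ref{sampling}.}
Order the workers so that each set of $\cH$ is consecutive, and lay out the intervals $I_w$ in this order. A set $S\in\cH$ then occupies an interval $[i+\beta,\,k+\gamma)$, where $i\le k$ are integers and $\beta,\gamma\in[0,1)$. We have $h(S)=k-i+\gamma-\beta$. The number of selected points in this interval is
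\[
k-i+\mathbf{1}[\theta_k<\gamma]-\mathbf{1}[\theta_i<\beta],
\]
where an indicator with threshold $0$ is read as $0$. This number lies in $\{\lfloor h(S)\rfloor,\lceil h(S)\rceil\}$ unless
\begin{equation}\label{bad}
\theta_k<\gamma\le\beta\le\theta_i\qquad\text{or}\qquad\theta_i<\beta\le\gamma\le\theta_k .
\end{equation}
Either case requires $i<k$ and $\gamma>0$. Say that a set with $i<k$ and $\gamma>0$ has \emph{type} $ik$, and let the types that occur be the edges of the graph.

Two types $ik$ and $i'k'$ with $i<i'<k<k'$ would give intersecting sets of $\cH$ that are not nested. So the graph is outerplanar, and it has at most $2N$ edges.

The intervals of all sets of type $ik$ contain the point $k$, so these sets are nested. As the set grows, $\beta$ weakly decreases and $\gamma$ weakly increases. Hence the closed intervals with endpoints $\beta$ and $\gamma$, one for each set of this type, intersect pairwise. They therefore have a common point, which we take as $p_{ik}$. If (\ref{bad}) holds for a set of type $ik$, then
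\[
\min\{\theta_i,\theta_k\}<p_{ik}\le\max\{\theta_i,\theta_k\},
\]
which the hypothesis excludes.

Thus every set of $\cH$ contains a permitted number of points. In particular, this holds for singletons, so no $I_w$ contains two points. The selected workers therefore form a rounding. \qed

\bigskip
\noindent\textit{Proof of Lemma \ref{matroid}.}
Let $\lambda=30^3$ and $\alpha=(100\lambda)^{-2}$.

(1) \emph{The triples.} Draw $\lambda n$ triples of workers independently and uniformly at random, and let $\cT$ be the set of triples drawn. Fix three disjoint sets of at least $n/30$ workers each. A given draw meets all three with probability at least $6/\lambda$. There are at most $4^n$ ways to choose the sets. So, with probability at least $1-4^ne^{-6n}$, every such choice is met by a triple of $\cT$.

For $J\subseteq\cT$, let $V(J)$ be the union of the triples in $J$. We also want
\begin{equation}\label{expand}
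|V(J)|\ge\tfrac32|J|\qquad\text{whenever }|J|\le4r .
\end{equation}
A violation with $|J|=j$ requires $j\ge3$, and requires $j$ draws to lie in one set of $v=\lfloor3j/2\rfloor$ workers. Its probability is at most
\[
\binom{\lambda n}{j}\binom{n}{v}\Bigl(\frac vn\Bigr)^{3j}
\le\Bigl[e^{5/2}\bigl(\tfrac32\bigr)^{3/2}\lambda\sqrt{j/n}\,\Bigr]^j
\le\bigl(46\lambda\sqrt\alpha\bigr)^j\le2^{-j}.
\]
These bounds sum to at most $1/4$. For large $n$ we can therefore fix $\cT$ with both properties.

(2) \emph{The matroid.} Call $I\subseteq W$ independent if $|I|\le r$ and
\[
\psi_I(J):=|V(J)\setminus I|-|J|\ge0\qquad\text{for all }J\subseteq\cT\text{ with }|J|\le4r .
\]
Subsets of independent sets are independent. Every triple of $\cT$ is dependent, which gives (c). For nonempty $J$ with $|J|\le4r$ we have $|V(J)|-|J|\ge2$. This is immediate if $|J|\le2$, and otherwise follows from (\ref{expand}) and integrality. So (a) holds.

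Fix an independent set $I$, and call $J$ \emph{tight} if $|J|\le4r$ and $\psi_I(J)=0$. For tight $J$, (\ref{expand}) gives
\[
|J|/2\le|V(J)|-|J|=|I\cap V(J)|\le|I|\le r .
\]
The union of two tight sets thus has at most $4r$ members. Since $\psi_I$ is submodular, and nonnegative on sets of that size, the union is tight. Hence there is a tight set $J^*$ containing all others. If $|I|<r$ and $w\notin I\cup V(J^*)$, then $I\cup\{w\}$ is independent, because no $J$ with $w\in V(J)$ is tight.

Let $I'$ be independent with $|I'|>|I|$. Then
\[
|I'\cap V(J^*)|\le|V(J^*)|-|J^*|=|I\cap V(J^*)|,
\]
so $I'$ has a member outside $I\cup V(J^*)$, and she can be added to $I$. The independent sets therefore form a matroid.

Finally, let $I$ be a maximal independent subset of $X$ with $|I|<r$. Then $X\subseteq I\cup V(J^*)$, so $|X|\le|I|+|J^*|\le3|I|<3r$. This proves (b). \qed

\subsection{Proof of Theorem \ref{main}}

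Let $f$ be the firm of the matroid in Lemma \ref{matroid}, and let $\varepsilon=\alpha/150$. We take $n$ large enough that $r/144\ge\varepsilon n$. Note that $n/100\ge3r$ and that $n/r$ is bounded. Fix an admissible decomposition.

\medskip
\noindent\textit{Part (ii).} Apply Lemma \ref{hierarchy} with $x_w=3/n$ for all $w$, and put $m=h(W)$.

Suppose that $|U|<n/100$. Then $2.97<m\le3$. Lemma \ref{sampling} applies with $N=3$ and gives at most three cut points. They divide $[0,m-2)$ into at most four half-open intervals, one of which, say $B$, has length at least $0.24$. The three windows $B$, $1+B$, and $2+B$ are disjoint subsets of $[0,m)$.

Every $I_w$ has length at most $3/n$, and at most two of them straddle the ends of a window. Hence each window contains the whole interval $I_w$ for at least
\[
0.24\cdot\frac n3-\frac n{100}-2\ge\frac n{30}
\]
workers $w\notin U$. By Lemma \ref{matroid}(c), some dependent triple has one such worker in each window. Choose $\theta_0,\theta_1,\theta_2\in B$ so that the points $i+\theta_i$ hit these workers. By Lemmata \ref{sampling} and \ref{hierarchy}, the triple is an outcome. This contradicts the hypothesis of (ii).

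Thus $|U|\ge n/100$. In particular $m<3$, and since $h\in Q$, some vertex $C$ of $Q$ has at most two workers. This set is independent and is an outcome at $C\cup U$. By Lemma \ref{matroid}(b), it extends to an independent set $X\subseteq C\cup U$ with $|X|=r\ge\varepsilon n$. Removing unemployed workers from a market preserves stability, so $C$ is an outcome at $X$. Since $\Ch_f(X)=X$, part (ii) follows.

\medskip
\noindent\textit{Part (i).} Apply Lemma \ref{hierarchy} with $x_w=\delta:=r/(2n)$ for all $w$. Put $m=h(W)\le r/2$.

If $|U|\ge n/100$, choose a vertex $C$ of $Q$ with $|C|\le r/2$. It is an outcome at $X=C\cup U$, and $|\Ch_f(X)|=r$. Hence $|C\,\triangle\,\Ch_f(X)|\ge r/2\ge\varepsilon n$.

Now suppose that $|U|<n/100$, so that $m\ge0.99\,\delta n$. Apply Lemma \ref{sampling}, and let $\deg(i)$ denote the degree of $i$ in its graph. The cut points of the edges at $i$ divide $[0,1)$ into at most $\deg(i)+1$ half-open intervals. Let $B_i(\theta)$ be the one containing $\theta$. Any choice of $\theta_i\in B_i(\theta)$, for a common $\theta$, satisfies the hypothesis of Lemma \ref{sampling}.

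If $\theta$ is uniform on $[0,1)$, the expected length of $B_i(\theta)$ is the sum of the squared lengths of these intervals. By the Cauchy--Schwarz inequality, the expected total length is at least
\[
\sum_{i=0}^{N-1}\frac1{\deg(i)+1}\ \ge\ \frac{N^2}{\sum_i(\deg(i)+1)}\ \ge\ \frac N5 .
\]
Fix $\theta$ for which the total length is at least $N/5\ge m/5$.

Let $G_i$ be the group of workers $w\notin U$ with $I_w\subseteq i+B_i(\theta)$. The groups are disjoint, and each has at most $1/\delta$ members. The windows $i+B_i(\theta)$ are covered by the intervals of these workers, the intervals of workers in $U$, at most $2N\le r+2$ intervals that straddle their ends, and $[m,N)$. Therefore, for large $n$,
\[
\sum_i|G_i|\ \ge\ \frac{0.99\,n}{5}-\frac n{100}-(r+2)-\frac1\delta\ \ge\ \frac n6 .
\]

We now select disjoint dependent triples, using each group at most once. Suppose that the unused groups contain at least $n/8$ workers. Since the group sizes are bounded, the unused groups can be combined into three disjoint unions of at least $n/30$ workers each. Lemma \ref{matroid}(c) gives a dependent triple from three distinct unused groups. Select it and mark these groups as used. Each step uses up at most $3/\delta$ workers, so the number of steps is at least
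\[
\Bigl(\frac n6-\frac n8\Bigr)\frac\delta3=\frac r{144}.
\]

If $G_i$ contains a selected worker, choose $\theta_i$ so that $i+\theta_i$ hits her interval. Otherwise put $\theta_i=\theta$. By Lemmata \ref{sampling} and \ref{hierarchy}, we obtain an outcome $C$ at $X=C\cup U$ that contains all the selected triples. The independent set $\Ch_f(X)$ omits a member of each triple. Hence $|C\,\triangle\,\Ch_f(X)|\ge r/144\ge\varepsilon n$. \qed

\subsection{Proof of Theorem \ref{two}}

Let $\Delta$ be the decomposition of Section \ref{sec-two}. We use one observation repeatedly. Suppose that $\sigma_X$ employs all the monitors, and let $d$ be one of the divisions $d_w,e_w,q_w$. Every monitor $m^j_Y$ with $Y\ne X$ prefers $d$ to $\sigma_X$, and $m^j_X$ does so exactly when $d\in L^j_X$. Thus
\begin{equation}\label{draw}
\text{the whole team $M^j$ is willing to move to $d$ if and only if $d\in L^j_X$.}
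\end{equation}

(1) \emph{Every outcome at a pool $Y$ equals $\Ch_f(Y)$.} Consider a stable matching of $\Delta[Y]$, and suppose that no selector employs $s$. If $\varphi_1$ employs $\{s,t\}$, then $\varphi_2$ blocks with $t$. Otherwise $\varphi_2$ must employ $s$, so $t$ is unemployed and $\varphi_1$ blocks with $\{s,t\}$. Hence some selector $\sigma_X$ employs $s$. By individual rationality it also employs all the monitors. We apply (\ref{draw}) three times.
\begin{itemize}
\item Let $w\notin\Ch_f(X)$. Then $d_w$ can attract $M^1\cup M^2$, so it employs the only better set, $A_w$. Since $q_w$ does not employ $M^0$, worker $w$ is not employed.
\item Let $w\in\Ch_f(X)$. Then both $e_w$ and $d_w$ can attract $M^1$. So $e_w$ employs $A_w$, and $d_w$ employs the only remaining better set, $\{w\}$. In particular, $w\in Y$.
\item Let $w\notin X$. Then $q_w$ can attract $M^0$. If $w\in Y$, she is unemployed by the first case, and $q_w$ blocks with $M^0\cup\{w\}$. So $w\notin Y$.
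\end{itemize}
The outcome is therefore $\Ch_f(X)$, and $\Ch_f(X)\subseteq Y\subseteq X$. These inclusions imply $\Ch_f(X)=\Ch_f(Y)$.

(2) \emph{Every $\Delta[Y]$ has a stable matching.} Let $\sigma_Y$ employ its acceptable set, and let $\varphi_2$ employ $t$. For $w\in\Ch_f(Y)$, let $d_w$ employ $w$ and let $e_w$ employ $A_w$. For $w\notin\Ch_f(Y)$, let $d_w$ employ $A_w$. All other divisions are empty. This matching is individually rational, and no division blocks it:
\begin{itemize}
\item No other selector can attract $m^0_Y$, and neither $\varphi_1$ nor $\varphi_2$ can attract $s$.
\item The pair $A_w$ cannot be moved between $d_w$ and $e_w$, since its members rank these divisions in opposite orders.
\item By (\ref{draw}), $d_w$ cannot attract $M^2$ when $w\in\Ch_f(Y)$, and $e_w$ cannot attract $M^1$ when $w\notin\Ch_f(Y)$.
\item Division $q_w$ cannot attract $M^0$ when $w\in Y$, and cannot hire $w$ when $w\notin Y$.
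\end{itemize}
The matching remains stable if $\varphi_1$ is deleted. Together with (1), this shows that $\Delta$ is exact.

(3) \emph{The demand type.} We build a directed tree whose arcs are the members of $W\cup K$. Start from a node $\rho$. Let each $w\in W$ be an arc leaving $\rho$, and let each $A_w$ be a path leaving $\rho$. Let $M^0$ be a path from a new node $\rho'$ into $\rho$. Let $M^1$ followed by $M^2$ be a path from $\rho$ to a new node $\tau$. Finally, let $s$ and $t$ be two arcs leaving $\tau$.

For each division other than $\varphi_1$, the acceptable sets in (\ref{divisions}) are directed paths with a common initial node. This node is $\rho$ for $d_w$ and $e_w$, it is $\rho'$ for $\sigma_X$ and $q_w$, and it is $\tau$ for $\varphi_2$. The same holds, with initial node $\rho$, for every unit-demand firm on $W$. Each vector in the demand type of these firms is thus a difference of two paths with the same initial node, one of which may be empty. Such a difference is the signed incidence vector of a path in the tree. These vectors, together with all unit vectors, form a network matrix, which is totally unimodular (Schrijver, 1986, Section 19.3).

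The only vector contributed by $\varphi_1$ is $\ind(\{s\})+\ind(\{t\})$. A subdeterminant involving this column is a sum of two subdeterminants of the network matrix, so its absolute value is at most $2$. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Abdolazimi, D., A. R. Karlin, N. Klein, and S. Oveis Gharan (2023). Matroid partition property and the secretary problem. \emph{Proceedings of ITCS 2023}.

Aharoni, R., and T. Fleiner (2003). On a lemma of Scarf. \emph{Journal of Combinatorial Theory, Series B} 87, 72--80.

Balcan, M.-F., and N. J. A. Harvey (2018). Submodular functions: learnability, structure, and optimization. \emph{SIAM Journal on Computing} 47.

Baldwin, E., and P. Klemperer (2019). Understanding preferences: ``demand types'', and the existence of equilibrium with indivisibilities. \emph{Econometrica} 87.

B\'erczi, K., T. Schwarcz, and Y. Yamaguchi (2021). List coloring of two matroids through reduction to partition matroids. \emph{SIAM Journal on Discrete Mathematics} 35.

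Bir\'o, P., G. Cs\'aji, and I. Schlotter (2025). Stable hypergraph matching in unimodular hypergraphs. arXiv:2502.08827.

Boros, E., and V. Gurvich (1996). Perfect graphs are kernel solvable. \emph{Discrete Mathematics} 159.

Budish, E., Y.-K. Che, F. Kojima, and P. Milgrom (2013). Designing random allocation mechanisms: theory and applications. \emph{American Economic Review} 103.

Che, Y.-K., J. Kim, and F. Kojima (2019). Stable matching in large economies. \emph{Econometrica} 87.

Cs\'aji, G. (2026). Finding integral stable matchings is PPAD-complete: unimodular hypergraphs, network $b$-matchings, and kernels in perfect graphs. arXiv:2611.28976.

Dobzinski, S., U. Feige, and M. Feldman (2021). Are gross substitutes a substitute for submodular valuations? \emph{Proceedings of EC 2021}.

Fujishige, S. (2005). \emph{Submodular Functions and Optimization}, second edition. Elsevier.

Grande, F., and R. Sanyal (2017). Theta rank, levelness, and matroid minors. \emph{Journal of Combinatorial Theory, Series B} 123.

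Hatfield, J. W., and P. R. Milgrom (2005). Matching with contracts. \emph{American Economic Review} 95.

Huang, C. (2022a). Two-sided matching with firms' complementary preferences. arXiv:2205.05599.

Huang, C. (2022b). Firm-worker hypergraphs. arXiv:2211.06887.

Huang, C. (2023a). Stable matching: an integer programming approach. \emph{Theoretical Economics} 18. arXiv:2103.03418.

Huang, C. (2023b). Concave many-to-one matching. arXiv:2309.04181.

Husi\'c, E., G. Loho, B. Smith, and L. A. V\'egh (2022). On complete classes of valuated matroids. \emph{Proceedings of SODA 2022}. arXiv:2107.06961.

Kominers, S. D. (2010). Matching with preferences over colleagues solves classical matching. \emph{Games and Economic Behavior} 68.

Leichter, M., B. Moseley, and K. Pruhs (2022). On the impossibility of decomposing binary matroids. \emph{Operations Research Letters} 50.

Lov\'asz, L. (1972). Normal hypergraphs and the perfect graph conjecture. \emph{Discrete Mathematics} 2.

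Madow, W. G. (1949). On the theory of systematic sampling, II. \emph{Annals of Mathematical Statistics} 20.

Manlove, D. F., R. W. Irving, K. Iwama, S. Miyazaki, and Y. Morita (2002). Hard variants of stable marriage. \emph{Theoretical Computer Science} 276.

Ostrovsky, M., and R. Paes Leme (2015). Gross substitutes and endowed assignment valuations. \emph{Theoretical Economics} 10.

Roth, A. E., and M. Sotomayor (1990). \emph{Two-Sided Matching}. Cambridge University Press.

Scarf, H. E. (1967). The core of an $N$ person game. \emph{Econometrica} 35.

Schrijver, A. (1986). \emph{Theory of Linear and Integer Programming}. Wiley.
\endgroup

\end{document}
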